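# The Stable and Noiseless Resolution Limits of Total Variation Regularization Coincide Under a Suitable Convex Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Total variation (TV) minimization recovers point sources from noiseless low-pass data above a separation that does not depend on the shape of the point spread function (PSF). For two sources, Ferreira Da Costa and Chi found a larger, PSF-dependent separation above which the Beurling-LASSO returns the right number of sources under noise. We show that this gap comes from the quadratic loss.

For every PSF whose spectrum does not vanish inside the band, we construct a convex loss whose stable resolution limit equals the noiseless one, both limits being taken as the number of samples grows. This holds for any number of sources and snapshots, in any dimension, and over any class of amplitudes closed under sign changes. No loss does better. If a fixed fraction of the bandwidth is held in reserve, the estimator creates no spurious source and its errors are of optimal order in the noise, uniformly in the number of sources and their dynamic range. In contrast, for two sources in dimension one, the stable limit of the Beurling-LASSO exceeds the noiseless limit by at least an absolute constant, for every real PSF.

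## 1 Introduction

Spike deconvolution asks for the positions and amplitudes of point sources seen through a band-limited point spread function (PSF). Minimizing the total variation (TV) norm solves the noiseless problem when the sources are far enough apart [2], and the required separation depends only on which frequencies are measured. Under noise, the same method may split a source or add sources that do not exist. An estimator that finds every source and makes neither mistake is called *support stable*.

Ferreira Da Costa and Chi [1] studied this property for the Beurling-LASSO with two sources in dimension one. They obtained sufficient separations of 1.132, 1.253 and 1.449 Rayleigh lengths for the ideal, circular and triangular low-pass filters. The noiseless problem requires only one Rayleigh length. This raises the question of whether a correct count under noise must cost resolution, and whether the cost must depend on the PSF. Their paper also left open general configurations of sources, higher dimensions and multiple snapshots.

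We answer the question in all of these settings. With a suitable convex data-fidelity term, support stability costs no resolution. With the quadratic one, it has a cost that no PSF removes.

### 1.1 Observation model

Let $N$ be odd, $\mathbb T_N=\mathbb R^d/N\mathbb Z^d$ and $\Lambda_N=N^{-1}\mathbb Z^d$. A distance $\gamma$ on $\mathbb T_N$ corresponds to $\gamma/N$ on the unit torus of [1]. The unknown is

$$\mu_\star=\sum_{j=1}^S c_j\delta_{t_j},\qquad c_j\in\mathbb C^m\setminus\{0\},$$

where $m$ is the number of snapshots. We write $T=\{t_1,\dots,t_S\}$ and $s_j=c_j/|c_j|$.

The band $\Omega\subset[-\frac12,\frac12]^d$ is a symmetric compact convex set with non-empty interior. When $d=1$ we take $\Omega=[-\frac12,\frac12]$. If $G$ is the Fourier transform of the PSF, the data are

$$z=\Phi\mu_\star+w,\qquad (\Phi\mu)_\xi=G(\xi)\int e^{-2\pi i\xi\cdot t}\,d\mu(t),\qquad \xi\in\Omega\cap\Lambda_N .$$

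### 1.2 Reconstruction by total variation regularization

The TV norm is taken with respect to the Euclidean norm of $\mathbb C^m$, so $\|\mu_\star\|_{\rm TV}=\sum_j|c_j|$. We call a measure *tight on $\Omega$* if it has the least TV norm among all measures with the same Fourier coefficients on $\Omega\cap\Lambda_N$. Uniqueness is not required.

A *loss* is a family $\mathcal L=(\mathcal L_\rho)_{\rho>0}$ of real-valued functions, indexed by the noise level. It defines the estimator

$$\hat\mu\in\operatorname*{arg\,min}_\mu\ \|\mu\|_{\rm TV}+\mathcal L_\rho(z-\Phi\mu).\tag{1}$$

The Beurling-LASSO is the case $\mathcal L_\rho(v)=\|v\|_2^2/(2\lambda(\rho))$, for some tuning $\lambda(\rho)>0$.

### 1.3 Resolution limits of spike deconvolution

We use the stability notion of [1, 3], phrased with a bound on the noise.

**Definition 1 (Support stability).** The estimator (1) is support stable for $\mu_\star$ if the following holds for all small $\rho>0$ and all $\|w\|_2\le\rho$. A solution exists, every solution has exactly $S$ atoms, and their positions and amplitudes are within $O(\rho)$ of those of $\mu_\star$.

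An *amplitude class* $\mathcal C$ is a set of finite lists $(c_1,\dots,c_S)$ that is closed under the changes $c_j\mapsto\pm c_j$. Examples are all lists, all real lists and all pairs. The *separation* of a measure is the least wrap-around distance between its atoms, in a fixed norm on $\mathbb R^d$.

The *noiseless limit* $\gamma^0(\mathcal C)$ is the infimum of the $\gamma$ such that, for all large $N$, every measure with amplitudes in $\mathcal C$ and separation at least $\gamma$ is tight on $\Omega$. Given a loss $\mathcal L$ for each $N$, the *stable limit* $\gamma^\star(\mathcal C,\mathcal L)$ is defined in the same way, with support stability in place of tightness. The number of sources may grow with $N$.

### 1.4 Overview of the main result

**Theorem 2 (Main result, informal statement).** *Suppose that $G$ does not vanish in the interior of $\Omega$. There is a convex loss $\mathcal L$ such that*

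$$\gamma^\star(\mathcal C,\mathcal L)=\gamma^0(\mathcal C)\quad\text{for every amplitude class }\mathcal C,$$

*and no loss has a smaller stable limit. For two sources with $d=m=1$, we have $\gamma^0=1$, whereas the stable limit of the Beurling-LASSO is at least an absolute constant $\gamma_\flat>1$ for every real PSF.*

The loss lets a diffuse background, penalized in $L^p$ with $p$ close to $1$, explain part of the residual. It uses neither $S$ nor the amplitudes, and the output is not post-processed. Table 1 lists some consequences. The proof does not use the value of $\gamma^0$, so any better noiseless bound carries over.

| Setting | Stable limit attained |
|---|---|
| Two sources, $d=1$ | $1$ (Section 5) |
| Two sources, $d=1$, $m\ge2$, correlation at most $\kappa$ | $\frac12+\frac1\pi\arcsin\kappa$ (Section 5) |
| Any number of complex sources, $d=m=1$ | $\gamma^0\in[2,\,2.52]$, by [5, 6] |
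| Any number of real sources, $d=2$, $m=1$, $\Omega=[-\frac12,\frac12]^2$, sup-norm separation | $\gamma^0\le4.76$, by [2] |

*Table 1: Stable limits of the new estimator, for any PSF whose spectrum does not vanish inside the band.*

### 1.5 Connections to related works

Duval and Peyré [3] proved that the Beurling-LASSO is support stable when its minimal-norm dual certificate is non-degenerate. This condition is studied in [1] for two sources, possibly accompanied by a bounded number of remote ones.

For many sources in dimension one, the closest result we know is that of Li and Tang [7]. They consider white Gaussian noise and a weighted quadratic loss. They obtain the exact count, with errors within a logarithmic factor of the Cramér–Rao bound, at a separation that tends to $5.0018$ in our units. Their required signal-to-noise ratio grows with the square of the dynamic range. Theorem 5, combined with [5], gives the same rates at every fixed separation above $2.52$, with no condition on the dynamic range. Our constants, unlike theirs, are not numerical.

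Poon, Keriven and Peyré [8] treat any dimension, at a separation that grows with $S$. For real amplitudes and vanishing noise, one can also use the certificates of [2, 5] in [3], after weighting the quadratic loss by the spectrum of their interpolation kernel. All these arguments rely on a least-squares certificate. Theorem 7 shows that no even weighting reaches the noiseless limit for two sources.

The robustness bounds of [4, 9] allow spurious spikes. They rest on explicitly constructed certificates that decay quadratically away from the sources. Lemma 10 shows that such certificates exist automatically once all sign changes are tight and some bandwidth is spare.

For the finite-dimensional LASSO, the effect of the loss on support recovery has been studied through preconditioning [10] and through $\ell_\alpha$ norms [11]. Splitting the unknown into sparse and dense parts is also known, for instance in the lava estimator [12], which penalizes the dense part quadratically.

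Our proofs borrow Beurling's use of spare bandwidth to localize interpolating functions [13]. The averaging over sign patterns in Lemma 10 is in the spirit of Drury's argument for Sidon sets [14], and Section 4.2 is modeled on Caccioppoli inequalities.

The limits studied here are those of TV regularization. They do not constrain other approaches, such as the matrix pencil method [15] or non-convex least squares [16].

### 1.6 Organization of the paper

Section 2 sets up duality and defines the estimator. The results are stated in Section 3, and the main estimate is proved in Section 4. Section 5 computes the two-source limit with several snapshots, and Section 6 concludes. The remaining proofs are in the appendices.

## 2 Prerequisites

### 2.1 Mathematical notations

On $\mathbb C^m$ we use the real inner product $\langle u,v\rangle=\Re(u^*v)$. On $\mathbb T_N$, $|t|$ is the Euclidean wrap-around distance to $0$. Closed balls are written $B(t,a)$. The pixel grid is $X=\mathbb Z^d/N\mathbb Z^d$, and for $v\in(\mathbb C^m)^X$ we set $\|v\|_1=\sum_x|v_x|$ and $\|v\|_\infty=\max_x|v_x|$. We also write

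$$D(t)=\min\{1,\operatorname{dist}(t,T)\},\qquad [F]=|F|+|\nabla F|+|\nabla^2F|.$$

A *polynomial* is a trigonometric polynomial on $\mathbb T_N$. If its spectrum lies in $\Omega$, Bernstein's inequality [17] says that a unit directional derivative increases its supremum norm by a factor of at most $\pi\sqrt d$. The vector case follows by pairing with unit vectors.

The periodization $f^{\rm per}=\sum_{n\in\mathbb Z^d}f(\cdot+Nn)$ of a Schwartz function satisfies

$$[f^{\rm per}](t)\le C_f(1+|t|)^{-3d-2}\tag{2}$$

uniformly in $N$. Its spectrum lies in the support of the Fourier transform of $f$.

Fix $\varepsilon\in(0,1)$, put $\Omega'=(1-\varepsilon/2)\Omega$, and choose $b>0$ with $B(0,3b)\subset\frac\varepsilon2\Omega$. By convexity,

$$(1-\varepsilon)\Omega+B(0,3b)\subset\Omega'.\tag{3}$$

Positive constants $c,C,c_0,C_1,\dots$ depend only on $\Omega$ and $\varepsilon$.

### 2.2 Tightness and dual certificates

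**Definition 3 (Unconditional tightness).** The measure $\mu_\star$ is unconditionally tight on a band if $\sum_j\sigma_jc_j\delta_{t_j}$ is tight on that band for every $\sigma\in\{\pm1\}^S$.

By the Hahn–Banach theorem, the least TV norm compatible with the coefficients of $\mu$ on a band equals the maximum of $\int\langle Q,d\mu\rangle$ over polynomials $Q$ with spectrum in that band and $\|Q\|_\infty\le1$. Unconditional tightness on $(1-\varepsilon)\Omega$ is therefore equivalent to the existence of polynomials $Q_\sigma$, with spectrum in $(1-\varepsilon)\Omega$, such that

$$\|Q_\sigma\|_\infty\le1,\qquad Q_\sigma(t_j)=\sigma_js_j\quad(1\le j\le S).\tag{4}$$

These certificates may be completely degenerate. For instance, $|Q_\sigma|\equiv1$ is allowed.

For $j\ne l$, some choice of signs gives $|\sigma_js_j-\sigma_ls_l|\ge\sqrt2$. Bernstein's inequality then yields

$$|t_j-t_l|\ge\Delta_0:=\frac{\sqrt2}{\pi\sqrt d},\qquad\text{and hence}\qquad\sum_j(1+|t-t_j|)^{-d-1}\le C.\tag{5}$$

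### 2.3 A convex loss with a diffuse background

Fix a smooth even function $0\le\chi\le1$ that equals $1$ on $\Omega'$ and is supported in $(1-\varepsilon/4)\Omega$. For $x\in X$, define

$$k(t)=N^{-d}\sum_{\xi}\chi(\xi)e^{2\pi i\xi\cdot t},\qquad (K\mu)_x=\int k(x-t)\,d\mu(t),\qquad (Hv)_x=N^{-d}\sum_{\xi}\frac{\chi(\xi)}{G(\xi)}v_\xi e^{2\pi i\xi\cdot x},$$

where the sums run over $\xi\in\Lambda_N$ with $\chi(\xi)\ne0$. Thus $H$ is an equalizing filter and $H\Phi=K$. The kernel $k$ is real and even, and it satisfies (2) by Poisson summation.

The adjoint of $K$ is $K^*P(t)=\sum_xP_xk(t-x)$. Since $\chi$ is supported in $(-\frac12,\frac12)^d$, a check on exponentials gives the sampling formula

$$V=K^*(V|_X)\quad\text{for every polynomial }V\text{ with spectrum in }\Omega'.\tag{6}$$

For $q>2$, $p=q/(q-1)$ and $\lambda>0$, our loss is the convex function

$$\mathcal L(v)=\min_{r\in L^p(\mathbb T_N;\mathbb C^m)}\ \frac\lambda p\int\Big|\frac r\lambda\Big|^p\,dt+2\|Hv-Kr\|_1 .$$

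With $y=Hz$, the estimator $\hat\mu$ is the first component of a solution of

$$\min_{\mu,r}\ \|\mu\|_{\rm TV}+\frac\lambda p\int\Big|\frac r\lambda\Big|^p\,dt+2\|y-K(\mu+r)\|_1 .\tag{7}$$

**Proposition 4 (Optimality conditions).** *Problem (7) has a solution. For each solution $(\hat\mu,\hat r)$ there is a $P$ with $\|P\|_\infty\le2$ such that $Q=K^*P$ and $\hat v=y-K(\hat\mu+\hat r)$ satisfy*

$$\|Q\|_\infty\le1,\qquad\hat\mu=Q\,|\hat\mu|,\qquad\hat r=\lambda|Q|^{q-2}Q,\qquad\langle P_x,\hat v_x\rangle=2|\hat v_x|\quad(x\in X).\tag{8}$$

*In particular, $\hat\mu$ is supported in $\{|Q|=1\}$.*

*Proof.* The objective is coercive and weak-$*$ lower semicontinuous, so a solution exists. The last term is a continuous convex function of a finite-rank map, so the sum and chain rules for subdifferentials apply. They give a subgradient $P$ of $2\|\cdot\|_1$ at $\hat v$ such that $K^*P$ is a subgradient of the TV norm at $\hat\mu$ and equals $|\hat r/\lambda|^{p-2}\hat r/\lambda$. These statements are (8). ∎

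The dual of (7) maximizes $\sum_x\langle P_x,y_x\rangle-\frac\lambda q\int|K^*P|^q$ subject to $\|K^*P\|_\infty\le1$ and $\|P\|_\infty\le2$. For large $q$, the integral discourages $|Q|$ from approaching $1$ where the data do not force it to.

## 3 Main Results

**Theorem 5 (Tightness implies support stability).** *Let $\varepsilon\in(0,1)$. There are $N_0$, $q_0$ and $C$, depending only on $\Omega$ and $\varepsilon$, with the following property. Let $N\ge N_0$, $q\ge q_0$, $\eta>0$ and $\lambda=q^{1+d/2}\eta$. Assume that*

- *(H1) $g_\varepsilon:=\min\{|G(\xi)|:\xi\in(1-\varepsilon/4)\Omega\cap\Lambda_N\}>0$;*
- *(H2) $\mu_\star$ is unconditionally tight on $(1-\varepsilon)\Omega$;*
- *(H3) $\|Hw\|_\infty\le\eta$.*

*Then every solution of (7) has $\hat\mu=\sum_{j=1}^S\hat c_j\delta_{\hat t_j}$, with distinct $\hat t_j$ and possibly zero $\hat c_j$, where*

$$|\hat t_j-t_j|\le\frac C{\sqrt q},\qquad|\hat c_j-c_j|\le Cq\,\eta,\qquad|c_j|\,|\hat t_j-t_j|\le C\sqrt q\,\eta.\tag{9}$$

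*In particular, $\hat\mu$ has exactly $S$ atoms if $\min_j|c_j|>Cq\eta$.*

With $q=q_0$, the constants are independent of $N$, $S$, $m$ and the amplitudes. The absence of spurious sources needs no lower bound on the amplitudes.

The last two bounds in (9) are of optimal order under (H3). Changing $c_j$ by $c\eta$, or $t_j$ by $c\eta/|c_j|$, changes $K\mu_\star$ by at most $\eta$ in supremum norm, so admissible noise can hide the change.

For arbitrary noise, the Cauchy–Schwarz inequality gives

$$\|Hw\|_\infty\le g_\varepsilon^{-1}N^{-d/2}\|w\|_2.\tag{10}$$

For $m=1$ and white complex Gaussian noise of variance $\tau^2$, each $(Hw)_x$ has variance at most $\tau^2g_\varepsilon^{-2}N^{-d}$. By a union bound, (H3) then holds with probability at least $1-N^{-2}$ for

$$\eta=\frac{\tau}{g_\varepsilon}\sqrt{\frac{(d+2)\log N}{N^d}}.$$

**Corollary 6 (Equality of the limits).** *Every loss satisfies $\gamma^\star(\mathcal C,\mathcal L)\ge\gamma^0(\mathcal C)$. If $G$ does not vanish in the interior of $\Omega$, there is a convex loss of the form used in (7) that attains equality for all amplitude classes $\mathcal C$.*

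*Proof.* Every solution of (1) is tight on $\Omega$, because the loss depends only on the Fourier coefficients in $\Omega$. The least TV norm compatible with these coefficients is a norm on a finite-dimensional space, so it is continuous. Under support stability, the coefficients and the TV norm of $\hat\mu$ converge to those of $\mu_\star$ as $\rho\to0$. Hence $\mu_\star$ is tight, which proves the inequality.

For equality, let $\varepsilon_N\to0$ so slowly that $N\ge N_0(\varepsilon_N)$ for large $N$. Use (7) with $q=q_0(\varepsilon_N)$ and $\eta=g_{\varepsilon_N}^{-1}N^{-d/2}\rho$. Then (H1) holds, and (H3) follows from (10).

Let $\gamma>\gamma^0(\mathcal C)$, and let $N'$ be the largest odd integer not exceeding $(1-\varepsilon_N)N$. Dilation by $N'/N$ sends a measure on $\mathbb T_N$ with separation at least $\gamma$ to a measure on $\mathbb T_{N'}$ with separation at least $\gamma N'/N$. Since $N'/N\to1$, for large $N$ all such dilated measures with amplitudes in $\mathcal C$ are tight on $\Omega$, and so are their sign changes. The original measures are therefore unconditionally tight on $(N'/N)\Omega$, and hence on the larger band $(1-\varepsilon_N)\Omega$. This is (H2), and Theorem 5 applies. ∎

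With $\varepsilon$ fixed, the same dilation gives (H2) for large $N$ at every fixed separation above $\gamma^0(\mathcal C)/(1-\varepsilon)$. The uniform bounds (9) then hold as well.

The last two rows of Table 1 use three published results on the unit torus with cut-off frequency $n$.

- In dimension one, TV minimization is exact at separation $1.26/n$ for $n\ge1000$ [5, Theorem 2.2].
- In dimension one, it fails for some measures with separation $(1-o(1))/n$ [6, Theorem 1].
- In dimension two, it is exact for real amplitudes at sup-norm separation $2.38/n$, for large $n$ [2, Theorem 1.3].

The next theorem, proved in Appendix D, shows that the loss has to change.

**Theorem 7 (No PSF closes the gap for the Beurling-LASSO).** *Let $d=m=1$. There is an absolute constant $\gamma_\flat>1$ with the following property. For every odd $N\ge13$ and every $G$ with $|G(-\xi)|=|G(\xi)|$, there is a $\Delta\in[\gamma_\flat,6]$ such that no tuning of the Beurling-LASSO is support stable for $\delta_{\Delta/2}-\delta_{-\Delta/2}$.*

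This covers all real PSFs and all even spectral weightings of the quadratic loss, including those that depend on $N$.

## 4 Proof of Theorem 5

The proof has four steps.

1. We average the certificates (4) to obtain one that decays quadratically away from $T$.
2. We compare it with the dual solution $Q$ and obtain a local bound on $\int D^2|Q|^{q-1}$.
3. We deduce that $|Q|$ reaches $1$ at most once near each source, and nowhere else.
4. We bound the errors in amplitude and position.

Throughout, (H2) is in force and $N\ge N_0$. No constant depends on $q$.

### 4.1 From tightness to a non-degenerate certificate

We need two constructions, given in Appendices A and B.

**Lemma 8 (Localized interpolation).** *There are real polynomials $A_j$ and $\mathbb C^m$-valued polynomials $Y_{j,a}$, for $1\le j\le S$ and $1\le a\le d$, with spectrum in $\Omega'$, such that*

$$A_j(t_l)=\delta_{jl},\qquad Y_{j,a}(t_l)=0,\qquad\langle s_l,\partial_{a'}Y_{j,a}(t_l)\rangle=\delta_{jl}\delta_{aa'},$$

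*and $[A_j](t)+[Y_{j,a}](t)\le C(1+|t-t_j|)^{-3d-2}$.*

**Lemma 9 (A polynomial vanishing on the support).** *There is a real polynomial $W$, with spectrum in $B(0,C_1)$ for some $C_1\ge b$, such that $W=0$ on $T$ and $cD^2\le W\le C$.*

The spectrum of $W$ may extend far outside $\Omega$. The key observation is that $1-cW$ is nevertheless an average of *absolute values* of polynomials with very small spectrum.

**Lemma 10 (Automatic non-degeneracy).** *There is a polynomial $Q^\circ$, with spectrum in $\Omega'$, such that*

$$Q^\circ(t_j)=s_j\quad(1\le j\le S),\qquad|Q^\circ|\le1-c_0D^2.$$

*Proof.* Choose smooth functions $\chi_1,\dots,\chi_I$ whose sum is $1$ on $B(0,C_1)$, where $\chi_\ell$ is supported in $B(\xi_\ell,b)$ and $|\xi_\ell|\le C_1$. Apply them to $W$ as Fourier multipliers. This gives $W=\sum_\ell W_\ell$, where $W_\ell$ has spectrum in $B(\xi_\ell,b)$. The inverse Fourier transforms of the $\chi_\ell$ are integrable, so $\|W_\ell\|_\infty\le C_2$.

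Fix an even integer $L\ge C_1/b$, and let $\zeta_\ell$ be a point of $\Lambda_N$ nearest to $\xi_\ell/(2L)$. For $N\ge L\sqrt d/b$, we have $|2L\zeta_\ell-\xi_\ell|\le b$ and $|\zeta_\ell|\le b$. Define the real polynomials

$$M_{\ell,\theta}(t)=\Big(1+C_2^{-1}\Re\big(W_\ell(t)\,e^{-2iL(2\pi\zeta_\ell\cdot t+\theta)}\big)\Big)\cos(2\pi\zeta_\ell\cdot t+\theta).$$

The first factor is non-negative and has spectrum in $B(0,2b)$. Thus $M_{\ell,\theta}$ has spectrum in $B(0,3b)$. Since $L$ is even,

$$\frac14\int_0^{2\pi}|\cos\theta|\,d\theta=1,\qquad\frac14\int_0^{2\pi}|\cos\theta|\,e^{-2iL\theta}\,d\theta=-\frac1{4L^2-1}.$$

It follows that

$$\frac1{4I}\sum_{\ell=1}^I\int_0^{2\pi}|M_{\ell,\theta}(t)|\,d\theta=1-\frac{W(t)}{IC_2(4L^2-1)}.\tag{11}$$

Let $\sigma_j(\ell,\theta)$ be the sign of $M_{\ell,\theta}(t_j)$, taken to be $+1$ at a zero. Set

$$Q^\circ=\frac1{4I}\sum_{\ell=1}^I\int_0^{2\pi}M_{\ell,\theta}\,Q_{\sigma(\ell,\theta)}\,d\theta .$$

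Its spectrum lies in $\Omega'$ by (3). At $t_j$ the integrand equals $|M_{\ell,\theta}(t_j)|\,s_j$, so (11) and $W(t_j)=0$ give $Q^\circ(t_j)=s_j$. At every point, $|Q^\circ|$ is at most the left side of (11), and hence at most $1-c_0D^2$. ∎

As a by-product, $\mu_\star$ is the *unique* TV minimizer on $\Omega'$. Indeed, $Q^\circ$ forces any minimizer to be supported in $T$, and the $A_j$ then determine its amplitudes. Requiring uniqueness would therefore not change $\gamma^0(\mathcal C)$.

### 4.2 A local energy estimate

Fix a solution of (7), with $P$, $Q$ and $\hat v$ as in Proposition 4. Put

$$\nu=\hat\mu+\hat r\,dt,\qquad h=\nu-\mu_\star,\qquad e=Hw,$$

so that $Kh=e-\hat v$. By (8), both parts of $\nu$ point in the direction $u=Q/|Q|$. Hence

$$\nu=u|\nu|,\qquad|\nu|=|\hat\mu|+\lambda|Q|^{q-1}dt.$$

Define the positive measure $\mathcal E=(1-\langle Q^\circ,u\rangle)|\nu|$. Lemma 10 gives

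$$1-\langle Q^\circ,u\rangle\ge\max\Big\{c_0D^2,\ \tfrac12|u-Q^\circ|^2\Big\}.\tag{12}$$

To obtain bounds that do not grow with $S$, we localize around an arbitrary point $t_0$. For $R\ge1$, let $\omega$ be the periodization of $(1+|t-t_0|^2/R^2)^{-d}$. Termwise estimates give

$$\omega(t)\le C(1+|t-x|)^{2d}\omega(x),\qquad|\nabla\omega|+|\nabla^2\omega|\le\frac CR\,\omega,\tag{13}$$

with constants independent of $R$ and $t_0$. Also $\omega\ge2^{-d}$ on $B(t_0,1)$ and $\int\omega\le CR^d$. The quantity to be controlled is

$$\mathcal N=\int\omega\,d\mathcal E+\sum_{x\in X}\omega(x)|(Kh)_x| .$$

The following lemma is proved in Appendix C.

**Lemma 11 (Control of smooth test functions).** *If $F:\mathbb T_N\to\mathbb C^m$ is $C^2$ and $[F]\le\omega$, then $|\int\langle F,dh\rangle|\le C\mathcal N$, with $C$ independent of $R$ and $t_0$.*

We estimate $\int\omega\langle Q-Q^\circ,dh\rangle$ from both sides. The contribution of $-\mu_\star$ is

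$$\sum_j\omega(t_j)|c_j|\big(1-\langle Q(t_j),s_j\rangle\big)\ge0 .$$

The contribution of $\nu$ is $\int\omega\,(|Q|-\langle Q^\circ,u\rangle)\,d|\nu|$, and $|Q|=1$ on the support of $\hat\mu$. Therefore

$$\int\omega\langle Q-Q^\circ,dh\rangle\ge\int\omega\,d\mathcal E-\lambda\int\omega\,(1-|Q|)|Q|^{q-1}dt.\tag{14}$$

For the upper bound, let $P^\circ=Q^\circ|_X$. Then $\|P^\circ\|_\infty\le1$, and $Q^\circ=K^*P^\circ$ by (6). Write

$$\omega\,(Q-Q^\circ)=K^*\big(\omega\,(P-P^\circ)\big)+Z,\qquad Z(t)=\sum_x(P_x-P_x^\circ)\big(\omega(t)-\omega(x)\big)k(t-x).$$

By (13), $|\omega(t)-\omega(x)|\le CR^{-1}\omega(t)(1+|t-x|)^{2d+1}$. Together with (2), (13) and $\|P-P^\circ\|_\infty\le3$, this gives $[Z]\le C\omega/R$. Lemma 11 then bounds $|\int\langle Z,dh\rangle|$ by $C\mathcal N/R$.

The other term contributes $\sum_x\omega(x)\langle P_x-P_x^\circ,(Kh)_x\rangle$. By (8), $\langle P_x-P_x^\circ,\hat v_x\rangle\ge|\hat v_x|$. Using (H3),

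$$\langle P_x-P_x^\circ,(Kh)_x\rangle\le3|e_x|-|\hat v_x|\le4\eta-|(Kh)_x| .$$

Combining these bounds with (14) gives

$$\mathcal N\le4\eta\sum_x\omega(x)+\lambda\int\omega\,(1-|Q|)|Q|^{q-1}dt+\frac CR\,\mathcal N.\tag{15}$$

Now fix $R$, depending only on $\Omega$ and $\varepsilon$, so that the last term is at most $\mathcal N/2$. By (13) and (5), the quantities $\int\omega$, $\sum_x\omega(x)$ and $\sum_j\omega(t_j)$ are then bounded by $C$.

For the middle term of (15), we use the pointwise inequality

$$(1-|Q|)|Q|^{q-1}\le\frac{c_0}4D^2|Q|^{q-1}+\frac2q\,e^{-c_0(q-1)D^2/8}.\tag{16}$$

This is clear where $1-|Q|\le c_0D^2/4$. Elsewhere it follows from the two bounds $(1-|Q|)|Q|^{(q-1)/2}\le2/q$ and $|Q|^{(q-1)/2}\le e^{-c_0(q-1)D^2/8}$.

By (12), the first term of (16) contributes at most $\mathcal N/4$ to (15). For the second, we integrate separately over the balls $B(t_j,1)$ and their complement:

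$$\int\omega\,e^{-c_0(q-1)D^2/8}dt\le Cq^{-d/2}\sum_j\omega(t_j)+e^{-c_0(q-1)/8}\int\omega\le Cq^{-d/2}.$$

Since $\lambda=q^{1+d/2}\eta$, we conclude that

$$\mathcal N\le C\big(\eta+\lambda q^{-1-d/2}\big)\le C\eta.\tag{17}$$

Applying (12) again and dividing by $\lambda$ gives

$$\int_{B(t_0,1)}D^2|Q|^{q-1}dt\le C_3\,q^{-1-d/2}\qquad\text{for every }t_0\in\mathbb T_N.\tag{18}$$

### 4.3 Contact points of the dual polynomial

Call $x\in\mathbb T_N$ a *contact point* if $|Q(x)|=1$. Put $F=1-|Q|^2\ge0$. At a contact point, $F$ and $\nabla F$ vanish. By Bernstein's inequality, the derivatives of $F$ up to order three are bounded by $C$. We also have

$$|Q|^{q-1}\ge e^{-qF}\qquad\text{wherever }F\le\tfrac12.\tag{19}$$

*Every contact point is close to a source.* On $B(x,q^{-1/2})$ we have $F\le C/q$, so $|Q|^{q-1}\ge c$ for large $q$. By (18), $D^2\le C/q$ somewhere in this ball. Hence, for large $q$, there is a unique $j$ with

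$$|x-t_j|\le Cq^{-1/2}\le\Delta_0/4.\tag{20}$$

*Every contact point is uniformly non-degenerate.* Let $\Gamma\ge1$, and suppose that $\nabla^2F(x)$ has a unit eigenvector $v$ with eigenvalue at most $\Gamma^{-2}$. Consider the cylinder

$$\mathcal Z=\big\{x+av+v':\ |a|\le\Gamma q^{-1/2},\ v'\perp v,\ |v'|\le q^{-1/2}\big\}.$$

Taylor's formula gives $F\le C/q+C\Gamma^3q^{-3/2}$ on $\mathcal Z$. Take $q$ large in terms of $\Gamma$. Then (19) gives $|Q|^{q-1}\ge c$ on $\mathcal Z$, with $c$ independent of $\Gamma$. Moreover $\mathcal Z\subset B(t_j,\Delta_0/2)$, so on $\mathcal Z$

$$D(t)=|t-t_j|\ge|a+v\cdot(x-t_j)|.$$

It follows that

$$\int_{\mathcal Z}D^2|Q|^{q-1}dt\ge c\,\Gamma^3q^{-1-d/2}.$$

Fix $\Gamma$ with $c\Gamma^3>C_3$, and then take $q_0$ large. This contradicts (18). Thus $\nabla^2F(x)\succeq\Gamma^{-2}\,\mathrm{Id}$ at every contact point.

*Each source has at most one contact point.* We now have

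$$F(t)\ge\tfrac12\Gamma^{-2}|t-x|^2-C|t-x|^3,$$

so distinct contact points are at distance at least $c$. By (20), two contact points near the same source are within $Cq^{-1/2}$ of each other. For large $q_0$ they must coincide.

Let $\hat t_j$ be the contact point near $t_j$, or $t_j$ itself if there is none. By Proposition 4, $\hat\mu=\sum_j\hat c_j\delta_{\hat t_j}$. The first bound in (9) is (20).

### 4.4 Errors in amplitude and position

Fix $j$ and take $t_0=t_j$. Let $B_j=B(t_j,\Delta_0/2)$. By (18), $\int_{B_j}D^2|\hat r|\le C\eta$. Since $|\hat r|\le\lambda$, splitting the integral at $D=q^{-1/2}$ gives

$$\int_{B_j}|\hat r|\le C\lambda q^{-d/2}+Cq\eta\le Cq\eta.$$

The Cauchy–Schwarz inequality then gives $\int_{B_j}D|\hat r|\le C\sqrt q\,\eta$.

Let $\beta$ be a translate of a fixed smooth cut-off, supported in $B_j$ and equal to $1$ on $B(t_j,\Delta_0/4)$. Apply Lemma 11 and (17) to constant multiples of $\beta v$ and $(t-t_j)_a\,\beta v$, for all unit vectors $v\in\mathbb C^m$ and $1\le a\le d$. We obtain

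$$\Big|\hat c_j-c_j+\int\beta\,\hat r\Big|\le C\eta,\qquad\Big|(\hat t_j-t_j)_a\,\hat c_j+\int(t-t_j)_a\,\beta\,\hat r\Big|\le C\eta.$$

Hence $|\hat c_j-c_j|\le Cq\eta$ and $|\hat c_j||\hat t_j-t_j|\le C\sqrt q\,\eta$. By (20), replacing $\hat c_j$ by $c_j$ in the last bound costs at most $C\sqrt q\,\eta$. This proves (9) and Theorem 5. ∎

## 5 Application to Multiple Snapshots

Corollary 6 reduces the question about snapshots raised in [1] to a noiseless one. For two sources, that question has an exact answer.

**Proposition 12 (Two correlated sources).** *Let $d=1$ and $N=2n+1\ge3$. Two sources at distance $\Delta\le N/2$ form a tight measure if and only if*

$$\theta:=\arccos\langle s_1,s_2\rangle\le2\pi n\Delta/N .$$

*Consequently, $\gamma^0=1$ for the class of all pairs, for every $m$. For $m\ge2$ and $0\le\kappa\le1$, the class of pairs with $|s_1^*s_2|\le\kappa$ has*

$$\gamma^0=\frac12+\frac{\arcsin\kappa}\pi .$$

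*Proof.* If $\theta=0$, a constant certificate works. Assume $\theta>0$, $t_1=0$ and $t_2=\Delta$.

Given a certificate $Q$, put $f=\langle s_2-s_1,Q\rangle/|s_2-s_1|$. Then $|f|\le1$ and $f(\Delta)=-f(0)=\sin(\theta/2)$. The Bernstein–Szegő inequality [17] states that $|f'|\le(2\pi n/N)\sqrt{1-f^2}$. Thus $\arcsin f$ is $(2\pi n/N)$-Lipschitz, which gives $\theta\le2\pi n\Delta/N$.

Conversely, this inequality implies $a:=\sin(\theta/2n)/\sin(\pi\Delta/N)\le1$. Consider the circle

$$t\mapsto\big(\sqrt{1-a^2},\ a\cos(2\pi t/N),\ a\sin(2\pi t/N)\big)$$

on the unit sphere. Its values at $0$ and $\Delta$ make an angle $\theta/n$. Project it onto a plane through the origin that contains these two values, and identify that plane with $\mathbb C$. This gives a polynomial $E$ of degree one with $|E|\le1$, $E(0)=1$ and $E(\Delta)=e^{i\theta/n}$. Composing $E^n$ with a real-linear isometry $\mathbb C\to\mathbb C^m$ that sends $1$ to $s_1$ and $e^{i\theta}$ to $s_2$ gives a certificate.

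The largest angles in the two classes are $\pi$ and $\arccos(-\kappa)$, and $2n/N\to1$. ∎

By Corollary 6, these values are also the best stable limits whenever $G$ does not vanish inside the band. Uncorrelated snapshots therefore halve the two-source limit.

## 6 Conclusions

Over amplitude classes closed under sign changes, TV regularization can count point sources under noise at every separation above its noiseless limit. If the spectrum of the PSF does not vanish inside the band, the PSF enters only through the noise level after equalization. The loss of resolution seen in [1] is unavoidable for the Beurling-LASSO, but a different convex loss removes it.

The constants of Theorem 5 are not optimized and deteriorate as $\varepsilon\to0$. We have not determined how large $q$ must be in practice. The constant $\gamma_\flat$ comes from a compactness argument, and finding its best value would identify how well an optimally designed PSF can perform with the Beurling-LASSO.

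## Appendix A. Proof of Lemma 8

Let $V_j=\frac12(Q_\sigma-Q_{\sigma'})$, where $\sigma$ is the all-ones pattern and $\sigma'$ differs from it only at $j$. Then $|V_j|\le1$ and $V_j(t_l)=\delta_{jl}s_j$. For either pattern, the pairing of the certificate with $s_l$ has an extremum at $t_l$. Hence

$$\langle s_l,\partial_aV_j(t_l)\rangle=0\qquad\text{for all }j,l,a.$$

Fix a non-negative Schwartz function $\varphi$ with $\varphi(0)=1$ and Fourier transform supported in $B(0,b)$. For $N\ge2/b$, choose $\zeta\in N^{-1}\mathbb Z\cap[b/2,b]$. Writing $(t)_a$ for the $a$-th coordinate of $t$, set

$$\varphi_0=\frac{\varphi^{\rm per}}{\varphi^{\rm per}(0)},\qquad\varphi_a(t)=\varphi_0(t)\,\frac{\sin(2\pi\zeta(t)_a)}{2\pi\zeta}\quad(1\le a\le d).$$

Since $\varphi^{\rm per}(0)\ge1$, these functions satisfy (2). They have spectrum in $B(0,2b)$, and

$$\varphi_0(0)=1,\qquad\varphi_a(0)=0,\qquad\partial_{a'}\varphi_a(0)=\delta_{aa'}.$$

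Define

$$A_j(t)=\varphi_0(t-t_j)\langle s_j,V_j(t)\rangle,\qquad Y_{j,a}(t)=\varphi_a(t-t_j)V_j(t).$$

Their spectra lie in $\Omega'$, by (3) and the symmetry of $\Omega$. The interpolation identities follow from the product rule. The decay follows from (2) and Bernstein's inequality. ∎

## Appendix B. Proof of Lemma 9

For $1\le a\le d$, put

$$U_a(t)=\sum_jA_j(t)^2\sin\big(2\pi(t-t_j)_a\big).$$

The map $U=(U_1,\dots,U_d)$ vanishes on $T$ and has Jacobian $2\pi\,\mathrm{Id}$ at each $t_j$. By Lemma 8 and (5), $[U]\le C$ and $\sum_jA_j^2\le C$. There is therefore a constant $r_0\in(0,1)$ such that $|U(t)|\ge\pi|t-t_j|$ whenever $|t-t_j|\le r_0$.

For $\Gamma\ge1$, let $\psi$ be the periodization of $\varphi(\Gamma\,\cdot)$, divided by its value at $0$. That value is at least $1$. So $0\le\psi\le C$, and $\psi(t)\le C\Gamma^{-d-1}$ for $|t|\ge r_0$. Set

$$U_0(t)=1-\sum_jA_j(t)^2\psi(t-t_j).$$

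This function is bounded and vanishes on $T$. For a large enough constant $\Gamma$, it is at least $\frac12$ wherever $D\ge r_0$.

The polynomial $W=U_0^2+|U|^2$ thus vanishes on $T$ and satisfies $cD^2\le W\le C$. The radius of its spectrum is bounded in terms of $d$, $b$ and $\Gamma$. ∎

## Appendix C. Proof of Lemma 11

Define

$$V^{(1)}=\sum_jA_j\,F(t_j),\qquad V=V^{(1)}+\sum_{j,a}\big\langle s_j,\partial_a(F-V^{(1)})(t_j)\big\rangle\,Y_{j,a}.$$

By (13) and (5),

$$\sum_j\omega(t_j)(1+|t-t_j|)^{-3d-2}\le C\omega(t).$$

Lemma 8 therefore gives first $[V^{(1)}]\le C\omega$ and then $[V]\le C\omega$. The spectrum of $V$ lies in $\Omega'$, so (6) yields

$$\Big|\int\langle V,dh\rangle\Big|=\Big|\sum_x\langle V(x),(Kh)_x\rangle\Big|\le C\mathcal N.$$

The remainder $F_1=F-V$ satisfies $[F_1]\le C\omega$, $F_1(t_j)=0$ and $\nabla\langle s_j,F_1\rangle(t_j)=0$. In particular,

$$\int\langle F_1,dh\rangle=\int\langle F_1,u\rangle\,d|\nu|.$$

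Suppose that $D(t)<1$, and let $t_j$ be a nearest source. Taylor's formula and (13) give $|\langle F_1,s_j\rangle|\le C\omega D^2$ and $|F_1|\le C\omega D$ at $t$. Bernstein's inequality gives $|Q^\circ(t)-s_j|\le CD(t)$. Hence

$$|\langle F_1,u\rangle|\le C\omega\big(D^2+D\,|u-s_j|\big)\le C\omega\big(D^2+|u-Q^\circ|^2\big).$$

The final bound is immediate where $D=1$. By (12), its integral against $|\nu|$ is at most $C\int\omega\,d\mathcal E\le C\mathcal N$. We used only the first inequality of (13), so the constant is independent of $R$ and $t_0$. ∎

## Appendix D. Proof of Theorem 7

**A necessary condition.** For $\alpha,\beta\in[0,\pi]$ and real $t,x$, put

$$f_t(\alpha)=\frac{\sin\alpha t}\alpha,\qquad\dot f_t(\alpha)=\cos\alpha t,\qquad J(t,x)=\frac{f_t(\alpha)\dot f_x(\beta)-f_t(\beta)\dot f_x(\alpha)}{\alpha^2-\beta^2}.$$

Both $f_t$ and $\dot f_t$ are entire functions of $\alpha^2$. Hence $J$ extends smoothly to all $(\alpha,\beta)$, and it is symmetric in these two variables. Let

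$$\mathfrak m=\sum_{\xi\in\Lambda_N,\ 0<\xi<1/2}(2\pi\xi)^2|G(\xi)|^2\,\delta_{2\pi\xi}.$$

Suppose that some tuning is support stable for $\mu_\star=\delta_x-\delta_{-x}$, where $0<x\le3$. Take $w=0$. The objective is convex and invariant under $\mu\mapsto\bar\mu$ and $\mu\mapsto-\mu(-\,\cdot)$, so it has a real odd minimizer. By support stability, this minimizer is $\hat\mu=\hat c\,(\delta_{\hat x}-\delta_{-\hat x})$, with $\hat c\to1$ and $\hat x\to x$ as $\rho\to0$.

By the optimality conditions, the real polynomial $Q=\lambda^{-1}\Phi^*\Phi(\mu_\star-\hat\mu)$ satisfies $|Q|\le1$, $Q(\hat x)=1$ and $Q'(\hat x)=0$. It has the form

$$Q(t)=\int f_t\Big(a_1f_x+a_2\frac{f_{\hat x}-f_x}{\hat x-x}\Big)\,d\mathfrak m ,$$

where the quotient means $\dot f_x$ if $\hat x=x$.

If $\mathfrak m=0$, this is impossible. If $\mathfrak m$ has a single atom $\alpha$, it forces $|\sin\alpha x|=1$, which fails for some $x\in[1,3]$. In these cases the theorem holds with any $\gamma_\flat\le2$.

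Otherwise, let $\Pi$ be the probability measure on $[0,\pi]^2$ proportional to $(\alpha^2-\beta^2)^2\,d\mathfrak m(\alpha)\,d\mathfrak m(\beta)$. We claim that

$$\Big|\int J(t,x)J(x,x)\,d\Pi\Big|\le\int J(x,x)^2\,d\Pi\qquad(t\in\mathbb R).\tag{21}$$

By the Cauchy–Binet formula, the right side is a positive multiple of the Gram determinant of $f_x$ and $\dot f_x$ in $L^2(\mathfrak m)$. If it vanishes, (21) is trivial. If not, the two interpolation conditions form a linear system for $(a_1,a_2)$ whose matrix converges to the invertible Gram matrix. Cramer's rule and the Cauchy–Binet formula then give

$$Q(t)\to\frac{\int J(t,x)J(x,x)\,d\Pi}{\int J(x,x)^2\,d\Pi}.$$

Since $|Q|\le1$, this proves (21).

Now suppose that the theorem is false. Then there are probability measures that satisfy (21) for all $x\in[\gamma/2,3]$, with $\gamma$ arbitrarily close to $1$. By weak compactness and continuity, a single probability measure $\Pi$ satisfies (21) for all $x\in[\frac12,3]$. We show that no such measure exists.

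**One frequency lies at the band edge.** We have

$$J(\tfrac12,\tfrac12)=f_{1/2}(\alpha)f_{1/2}(\beta)\,\frac{\beta\cot\frac\beta2-\alpha\cot\frac\alpha2}{\alpha^2-\beta^2},$$

$$J(\tfrac12,\tfrac12)+J(\tfrac32,\tfrac12)=2\cos\frac\alpha2\,\cos\frac\beta2\;\frac{f_1(\alpha)-f_1(\beta)}{\alpha^2-\beta^2}.$$

As functions of $\alpha^2\in[0,\pi^2]$, both $\alpha\cot(\alpha/2)$ and $f_1(\alpha)$ have strictly negative derivatives. The first expression is therefore positive. The second is negative unless $\alpha=\pi$ or $\beta=\pi$, where it vanishes.

By (21), their product has a non-negative integral. So $\Pi$ is carried by $\{\alpha=\pi\}\cup\{\beta=\pi\}$. By the symmetry of $J$, we may assume that $\beta=\pi$ almost surely. Then

$$J(t,x)=\frac{f_t(\alpha)\cos\pi x-\pi^{-1}\sin(\pi t)\cos\alpha x}{\alpha^2-\pi^2}.$$

**Both frequencies lie at the band edge.** Put $x_l=l+\frac12$. For $j\in\{1,2\}$ and $l\ge0$, consider

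$$x\mapsto\int J(x,x)\big(J(x,x)-(-1)^{j+l}J(x_l,x)\big)\,d\Pi .$$

By (21), this function is non-negative on $[\frac12,3]$. It vanishes at the interior point $x_j$, because

$$J(x_l,x_j)=\frac{(-1)^l\cos\alpha x_j}{\pi(\pi^2-\alpha^2)}.$$

Its derivative at $x_j$ is therefore zero. Subtract the resulting identities for $l$ and $l-1$, and use

$$J(x_l,x)+J(x_{l-1},x)=\frac{2\cos(\alpha/2)\,f_l(\alpha)\cos\pi x}{\alpha^2-\pi^2}.$$

This gives

$$\int\frac{\cos(\alpha x_j)\cos(\alpha/2)\sin(l\alpha)}{\alpha(\pi^2-\alpha^2)^2}\,d\Pi=0\qquad(j\in\{1,2\},\ l\ge1).$$

Subtract the case $(j,l)=(2,1)$ from the case $(1,2)$. Since $\cos\frac{3\alpha}2\sin2\alpha-\cos\frac{5\alpha}2\sin\alpha=\cos\frac\alpha2\sin\alpha$, we obtain

$$\int\frac{\cos^2(\alpha/2)\sin\alpha}{\alpha(\pi^2-\alpha^2)^2}\,d\Pi=0.$$

The integrand, extended by continuity, is positive on $[0,\pi)$ and vanishes at $\pi$. Hence $\Pi$ is the point mass at $(\pi,\pi)$.

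**Contradiction.** At $\alpha=\beta=\pi$,

$$J(t,1)=\frac{\sin\pi t-\pi t\cos\pi t}{2\pi^3}.$$

Thus $J(2,1)=-2J(1,1)\ne0$, which violates (21) at $x=1$ and $t=2$. ∎
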